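\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\e}{\mathbf e}
\DeclareMathOperator{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Sharp transfer of convergence rates between the viscosity curve and a first-order dynamical system with temporal scaling and Tikhonov approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a smooth convex function $f$ on a Hilbert space, the trajectories of $\dot x+\beta(t)\nabla f(x)+cx=0$ follow the Tikhonov viscosity curve towards the minimum norm minimizer. We ask whether they arrive at the same speed. In general they do not, and we find the exact discrepancy. Put $\gamma=\dot\beta/\beta$. If the curve converges at the rate $\delta$, then the trajectories converge at the rate $\delta+\gamma^{1/6}\delta^{5/6}$. If a trajectory converges at the rate $\delta$, then the curve converges at the rate $\delta+\gamma^{1/3}\delta^{2/3}$. Both bounds are attained, in dimension three and two respectively. For the inertial system with the same $\beta$, the optimal counterpart of the first bound is only $\delta+\gamma^{1/2}\delta^{1/2}$, even when the curve is a straight segment. The loss of the first-order system disappears if $\beta$ is replaced by a step function.
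\end{abstract}

\section{Introduction}

Let $\cH$ be a real Hilbert space, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a differentiable convex function $f:\cH\to\R$, we are interested in the problem
\begin{equation*}\tag*{$(\mathcal P)$}
\min\{f(x):x\in\cH\}.
\end{equation*}
We suppose that $S:=\argmin f$ is nonempty and write $x^*$ for its element of minimum norm. To reach $x^*$, Bagy, Chbani and Riahi \cite{BCR} use the system
\begin{equation}\label{first}
\dot x(t)+\beta(t)\nabla f(x(t))+cx(t)=0,
\end{equation}
where $c>0$ and $\beta(t)\to+\infty$. Its instantaneous equilibria form the viscosity curve
\[
y(t):=\argmin\Big(\beta(t)f+\frac c2\|\cdot\|^2\Big),
\]
which converges strongly to $x^*$. Throughout the paper, $\gamma:=\dot\beta/\beta$. Under growth conditions on $\beta$, it is shown in \cite{BCR} that $f(x(t))-\min f=\cO(1/\beta(t))$ and that $\|x(t)-y(t)\|^2=\cO(\gamma(t))$, up to an exponentially small term. So a faster $\beta$ accelerates the values and the curve, but it weakens the estimate which ties the trajectory to the curve. Our aim is to answer the following question.
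\begin{center}
\emph{Does the trajectory converge to $x^*$ as fast as the curve that it follows?}
\end{center}

Let us recall what is known. Attouch and Cominetti \cite{AC} analysed the steepest descent with a vanishing Tikhonov term by tracking the viscosity curve. Cominetti, Peypouquet and Sorin \cite{CPS} proved strong convergence under minimal assumptions, and rates for values, gradients and tracking errors are given in \cite{ACR,BN}. For linear inverse problems, the rates of Tikhonov's method and of gradient-type flows are characterized by the same spectral condition \cite{AEHS,BDES}, which suggests a positive answer.

For general convex functions, Attouch, Balhag, Chbani and Riahi \cite[Section 3.1]{ABCR} point to the rate of $\|x(t)-x^*\|$ as a difficult problem, because the curve may have infinite length \cite{Tor,BP}. Error bounds on $f$ provide a rate $\|y(t)-x^*\|=\cO(\delta(t))$, to which one then adds a tracking error; see \cite{MFA,KWD}, where noise is also allowed. For \eqref{first}, the tracking argument of \cite{AC} and the estimate of $\dot y$ in \cite[Lemma 4]{ACR} yield $\|x-x^*\|=\cO(\delta+\sqrt{\gamma\delta})$. We know of no better general bound. When $\beta$ grows exponentially, this bound loses half of the order of convergence.

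We prove that
\begin{align}
\|y-x^*\|=\cO(\delta)\ &\Longrightarrow\ \|x-x^*\|=\cO\big(\delta+\gamma^{1/6}\delta^{5/6}\big),\label{A}\\
\|x-x^*\|=\cO(\delta)\ &\Longrightarrow\ \|y-x^*\|=\cO\big(\delta+\gamma^{1/3}\delta^{2/3}\big).\label{B}
\end{align}
Both implications are optimal for every admissible pair $(\beta,\delta)$ for which the second term is not $\cO(\delta)$. Thus the trajectory can be slower than the curve, and it can also be faster. The proof of \eqref{A} does not use $\dot y$. Instead, it compares $x(t)$ with a slightly delayed point of the curve and optimizes the delay.

In \cite{BCR}, the system \eqref{first} is also compared with the inertial system of \cite{BCR1},
\begin{equation}\label{second}
\ddot x(t)+\alpha\dot x(t)+\beta(t)\nabla f(x(t))+cx(t)=0,\qquad\alpha>0.
\end{equation}
The theoretical rates reported there are the same for both systems. Our question separates them: for \eqref{second}, the bound $\delta+\sqrt{\gamma\delta}$ holds and cannot be improved.

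The paper proceeds as follows. Section 2 contains the Lyapunov analysis and the upper bounds (Theorems \ref{main} and \ref{inertial}). Section 3 specializes them to two families of coefficients $\beta$. In Section 4 we build the examples which prove optimality (Theorem \ref{sharp}), and Section 5 concludes. Two auxiliary lemmas are proved in the Appendix.

\section{Convergence rates for the trajectory and the viscosity curve}

We work under the following conditions, with a constant $\mu\in(0,c)$:
\begin{align*}
(\mathbf H_f)\quad&f\text{ is convex and differentiable, $\nabla f$ is Lipschitz continuous, and }S\ne\emptyset;\\
(\mathbf H_\beta)\quad&\beta>0\text{ is of class }\mathcal C^2\text{ on }[t_0,+\infty),\quad\beta(t)\to+\infty,\quad0<\gamma\le\mu,\quad|\dot\gamma|\le\mu\gamma;\\
(\mathbf H_\delta)\quad&\delta>0\text{ is nonincreasing on }[t_0,+\infty),\quad\delta(t)\to0,\quad\beta\delta\text{ is nondecreasing}.
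\end{align*}
The model rate is $\delta=\beta^{-\theta}$ with $0<\theta\le1$. When $x^*\neq0$, neither $y$ nor $x$ can converge at the rate $o(1/\beta)$. Indeed, this would give $cy=-\beta\nabla f(y)\to0$ in the first case, and $\dot x\to-cx^*$ in the second.

In all proofs we normalize $\min f=0$ and $c=1$, so that $\mu<1$. This is achieved by dividing $f$ by $c$ and using the time variable $ct$ for \eqref{first}, or $\sqrt c\,t$ for \eqref{second}, where $\mu$ will be taken small. The letter $C$ denotes positive constants independent of time and of the parameters $h$ and $n$ used below. We set
\[
R=\|x^*\|,\qquad\psi_b=bf+\tfrac12\|\cdot\|^2,\qquad y_b=\argmin\psi_b,\qquad J_t=[\max(t_0,t-1),t].
\]
Then $y(t)=y_{\beta(t)}$, and \eqref{first} reads $\dot x=-\nabla\psi_\beta(x)$. The hypotheses give
\begin{equation}\label{slow}
k(s)\le e^{\mu|t-s|}k(t)\quad\text{for }k\in\{\beta,\gamma,\delta\},\qquad\text{and}\qquad1/\beta\le C\delta .
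\end{equation}
Since $\psi_b$ is $1$-strongly convex, every solution $x$ of \eqref{first} and every locally Lipschitz curve $X$ satisfy
\begin{equation}\label{track}
\|X-y\|\le\|\nabla\psi_\beta(X)\|,\qquad
\frac d{dt}\|x-X\|+\|x-X\|\le\|\dot X+\nabla\psi_\beta(X)\|\quad\text{a.e.}
\end{equation}
The next facts are classical.

\begin{lemma}\label{curve}
\begin{itemize}
\item[i)] The function $b\mapsto f(y_b)$ is nonincreasing and is the derivative of $b\mapsto\psi_b(y_b)$. Moreover, $0\le bf(y_b)\le\frac12(R^2-\|y_b\|^2)\le R\|y_b-x^*\|$.
\item[ii)] The map $b\mapsto y_b$ is locally Lipschitz, and $\|\dot y\|^2\le\gamma\langle y,\dot y\rangle$ almost everywhere.
\end{itemize}
\end{lemma}
\begin{proof}
For ii), see \cite[Lemmas 2 and 4]{ACR}. The function $b\mapsto\min\psi_b$ is concave, and $f(y_b)$ is a supergradient which is continuous in $b$. The inequalities follow from $\psi_b(y_b)\le\psi_b(x^*)$.
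\end{proof}

For a $\mathcal C^1$ curve $x$ we use, as in \cite{BCR}, the gap
\[
A(t):=\psi_{\beta(t)}(x(t))-\psi_{\beta(t)}(y(t)).
\]
By strong convexity,
\begin{equation}\label{sc}
A\ge\tfrac12\|x-y\|^2,\qquad\langle\nabla\psi_\beta(x),x-y\rangle\ge A+\tfrac12\|x-y\|^2 .
\end{equation}
The following lemma is the key to the upper bounds. Its parameter $h$ is the delay.

\begin{lemma}\label{key}
Suppose $\|y-x^*\|=\cO(\delta)$. For each $h\in(0,\frac1{2\mu}]$ there is a continuous function $g_h\ge0$ such that, for every $\mathcal C^1$ curve $x$,
\[
\dot A\le\langle\nabla\psi_\beta(x),\dot x\rangle+\frac Ah+g_h,
\qquad\text{and}\qquad\int_{J_t}g_h\le Ch\gamma(t)\delta(t).
\]
\end{lemma}
\begin{proof}
We first note that
\begin{equation}\label{half}
\|y_b-x^*\|\le C\delta(t)\qquad\text{whenever }b\ge\beta(t)/2 .
\end{equation}
Indeed, if $b=\beta(s)$ then $\delta(s)\le2\delta(t)$ by $(\mathbf H_\delta)$, and the case $b<\beta(t_0)$ only concerns bounded $t$.

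By Lemma \ref{curve} i), $\dot A=\langle\nabla\psi_\beta(x),\dot x\rangle+\dot\beta\,(f(x)-f(y))$. Put $b=\beta-h\dot\beta\geq\beta/2$. Since $y$ minimizes $\psi_\beta$ and $y_b$ minimizes $\psi_b$,
\[
A\ge\psi_\beta(x)-\psi_\beta(y_b)=\psi_b(x)-\psi_b(y_b)+h\dot\beta\,\big(f(x)-f(y_b)\big)\ge h\dot\beta\,\big(f(x)-f(y_b)\big).
\]
This gives the first inequality, with $g_h=\dot\beta\,(f(y_b)-f(y))\ge0$.

Now let $\phi(b)=f(y_b)$, $[b_1,b_2]=\beta(J_t)$ and $\sigma=h\max_{J_t}\gamma\le\frac12$. As $\phi$ is nonnegative and nonincreasing,
\begin{align*}
\int_{J_t}g_h&\le\int_{b_1}^{b_2}\big[\phi((1-\sigma)b)-\phi(b)\big]\,db\\
&\le\frac{\sigma}{1-\sigma}\int_{(1-\sigma)b_1}^{(1-\sigma)b_2}\phi+\int_{(1-\sigma)b_1}^{b_1}\phi\ \le\ \sigma b_2\,\phi(b_1/2).
\end{align*}
By Lemma \ref{curve} i), \eqref{slow} and \eqref{half}, the last term is at most $Ch\gamma(t)\delta(t)$.
\end{proof}

\begin{theorem}\label{main}
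Assume $(\mathbf H_f)$, $(\mathbf H_\beta)$ and $(\mathbf H_\delta)$, and let $x$ be a solution of \eqref{first}.
\begin{itemize}
\item[a)] If $\|y(t)-x^*\|=\cO(\delta(t))$, then $\|x(t)-x^*\|=\cO\big(\delta(t)+\gamma(t)^{1/6}\delta(t)^{5/6}\big)$.
\item[b)] If $\|x(t)-x^*\|=\cO(\delta(t))$, then $\|y(t)-x^*\|=\cO\big(\delta(t)+\gamma(t)^{1/3}\delta(t)^{2/3}\big)$.
\end{itemize}
\end{theorem}
\begin{proof}
a) Let $\eta=(1-\mu)/3$ and $\nu=1-2\eta$, so that $\mu<\nu<1-\eta$. For a constant $h\in(0,\frac12]$, consider the energy
\[
E_h=\tfrac12\|x-x^*\|^2+\eta hA .
\]
Write $x-x^*=(x-y)+(y-x^*)$. Then \eqref{sc} and Lemma \ref{key} give
\[
\dot E_h\le-(1-\eta)A-\tfrac12\|x-y\|^2+C\delta\|\dot x\|-\eta h\|\dot x\|^2+\eta hg_h .
\]
By Young's inequality, $C\delta\|\dot x\|-\eta h\|\dot x\|^2\le C\delta^2/h$ and
\[
2\nu E_h\le(1-\eta)\|x-y\|^2+C\delta^2+\eta A .
\]
Adding these estimates and using \eqref{sc} again, we get
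\[
\dot E_h+2\nu E_h\le-(1-2\eta)\big(A-\tfrac12\|x-y\|^2\big)+\frac{C\delta^2}h+hg_h\le\frac{C\delta^2}h+hg_h .
\]
We apply Lemma \ref{gron} with $\rho=\delta^2/h+h^2\gamma\delta$ and the exponents $2\mu<2\nu$. Since $E_h(t_0)\le C$ and $e^{-2\nu t}\le C\delta(t)^2$, we obtain
\begin{equation}\label{Eh}
E_h(t)\le C\Big(\frac{\delta(t)^2}h+h^2\gamma(t)\delta(t)\Big)\qquad\text{for all }t\ge t_0\text{ and all }h\in(0,\tfrac12].
\end{equation}
For a given $t$, the choice $h=\frac12\min\{1,(\delta(t)/\gamma(t))^{1/3}\}$ yields $\|x-x^*\|^2\le C(\delta^2+\gamma^{1/3}\delta^{5/3})$.

b) Fix $t\ge t_0+1$ and $h\in(0,1]$. On $[t-h,t]$ we have $\|x(s)-x^*\|\le\rho:=C\delta(t)$. By convexity, $\frac d{ds}\frac12\|x-x^*\|^2\le-\beta f(x)+R\rho$, hence
\begin{equation}\label{val}
\int_{t-h}^t\beta f(x)\,ds\le\tfrac12\rho^2+R\rho h .
\end{equation}
Freeze $\bar y=y(t)$. Strong convexity of $\psi_{\beta(s)}$, and then of $\psi_{\beta(t)}$, gives
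\begin{align*}
\frac d{ds}\frac12\|x-\bar y\|^2&\le\psi_{\beta(s)}(\bar y)-\psi_{\beta(s)}(x)-\tfrac12\|x-\bar y\|^2\\
&\le-\|x-\bar y\|^2+(\beta(t)-\beta(s))\big(f(x)-f(\bar y)\big)\\
&\le-\|x-\bar y\|^2+Ch\gamma(t)\beta(s)f(x).
\end{align*}
Let $D=\|\bar y-x^*\|$. We may assume $D\ge2\rho$. Since $D-\rho\le\|x(s)-\bar y\|\le D+\rho$, integration over $[t-h,t]$ and \eqref{val} give
\[
\tfrac14hD^2\le2D\rho+Ch\gamma(t)(\rho^2+\rho h).
\]
Thus $D\le C\big(\rho/h+\sqrt{h\gamma(t)\rho}\big)$, and we take $h=\min\{1,(\delta(t)/\gamma(t))^{1/3}\}$.
\end{proof}

For the inertial system, the same lemma gives a weaker bound.

\begin{theorem}\label{inertial}
There is $\mu_0=\mu_0(\alpha,c)\in(0,c)$ with the following property. Assume $(\mathbf H_f)$, $(\mathbf H_\delta)$, and $(\mathbf H_\beta)$ with $\mu\le\mu_0$. If $\|y-x^*\|=\cO(\delta)$, then every solution of \eqref{second} satisfies $\|x-x^*\|=\cO(\delta+\sqrt{\gamma\delta})$.
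\end{theorem}
\begin{proof}
For $c=1$, let $\kappa=\alpha/(6+6\alpha^2)$ and $\mu_0=\kappa/3$. Set
\[
E=A+\tfrac14\|\dot x\|^2+\tfrac14\|\dot x+\alpha(x-y)\|^2\le(1+\alpha^2)(A+\|\dot x\|^2).
\]
The derivative of $\dot x+\alpha(x-y)$ is $-\nabla\psi_\beta(x)-\alpha\dot y$. Lemma \ref{key} with $h=1/\kappa$, together with \eqref{sc}, gives
\[
\dot E\le\kappa A+g_h-\tfrac\alpha2(A+\|\dot x\|^2)+\alpha\|\dot y\|\sqrt E\le-\kappa E+g_h+C\|\dot y\|^2 .
\]
By Lemma \ref{curve}, $\int_{J_t}\|\dot y\|^2\le C\gamma(t)\big(R^2-\|y(\min J_t)\|^2\big)\le C\gamma(t)\delta(t)$. As $2\mu<\kappa$, Lemma \ref{gron} gives $E=\cO(\gamma\delta)$. We conclude by \eqref{sc}.
\end{proof}

We end this section with three situations where the first-order system loses nothing. The first one is the classical tracking argument of \cite{AC}.

\begin{proposition}\label{noloss}
Under the assumptions of Theorem \ref{main} a), we have $\|x-x^*\|=\cO(\delta)$ in each of the following cases:
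\begin{itemize}
\item[i)] $\int_t^{+\infty}\|\dot y\|=\cO(\delta(t))$;
\item[ii)] $\cH=\R^2$;
\item[iii)] in \eqref{first}, the coefficient $\beta(t)$ is replaced by $\beta(t_0+k/c)$ for $t_0+k/c\le t<t_0+(k+1)/c$, $k\in\mathbb N$.
\end{itemize}
\end{proposition}
\begin{proof}
i) Apply \eqref{track} with $X=y$, and then Lemma \ref{gron}.

ii) If $x^*=0$, then $y\equiv0$ and i) applies. Otherwise choose orthonormal coordinates in which $x^*=(0,-R)$. With the choice of $h$ made after \eqref{Eh}, that estimate gives $A=\cO(\delta)$ and $\|x-x^*\|^2=\cO(\delta)$. Using \eqref{half}, we deduce
\[
\psi_\beta(x)\le\tfrac12R^2+C\delta,\qquad\psi_{\beta/2}(x)\ge\tfrac12\|y_{\beta/2}\|^2\ge\tfrac12R^2-C\delta .
\]
Hence $\beta f(x)=\cO(\delta)$ and $\|x\|^2-R^2=\cO(\delta)$. As $\|x\|^2-R^2=\|x-x^*\|^2-2R(x_2+R)$, we get $x_2+R=\cO(\delta)$.

Next, Lemma \ref{key} with $h=\frac12$ gives $\int_{J_t}\|\dot x\|^2\to0$. Differentiating \eqref{first} and using the monotonicity of $\nabla f$, we also have
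\[
\frac d{dt}\frac12\|\dot x\|^2\le-\|\dot x\|^2+\gamma\langle\dot x+x,\dot x\rangle\le C\quad\text{a.e.}
\]
These two facts force $\dot x\to0$, so $\beta\,\partial_2f(x)\to R$. We also have $b\,\partial_2f(y_b)\to R$ as $b\to+\infty$. For large $t$ there is therefore $b\in[\beta(t)/2,2\beta(t)]$ with $\partial_2f(y_b)=\partial_2f(x(t))$, and monotonicity reduces to
\[
\big(\partial_1f(x)-\partial_1f(y_b)\big)\big(x_1-(y_b)_1\big)\ge0 .
\]
By \eqref{half}, $b|\partial_1f(y_b)|=|(y_b)_1|\le C_1\delta$ for some constant $C_1$. Thus, for large $t$, we have $\frac d{dt}|x_1|+|x_1|\le2C_1\delta$ whenever $|x_1|>C_1\delta$. Integrating over each interval on which $|x_1|>C_1\delta$ and using \eqref{slow}, we obtain $x_1=\cO(\delta)$.

iii) On the $k$th step, the distance from $x$ to $y(t_0+k)$ decreases, in total by a factor of at least $e$. So $a_k=\|x(t_0+k)-y(t_0+k)\|$ satisfies $a_{k+1}\le e^{-1}a_k+C\delta(t_0+k)$. By \eqref{slow}, $a_k=\cO(\delta(t_0+k))$, and the claim follows.
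\end{proof}

\section{Particular cases on the choice of $\beta(t)$}

We consider the two families studied in \cite{BCR}, with $t_0$ large enough. The optimality statements rely on Theorem \ref{sharp} below.

\subsection{Case $\beta(t)=t^m\ln^pt$}

Let $m>0$ and $p\ge0$. Then $\gamma\sim m/t$ and $\dot\gamma/\gamma\to0$, so $(\mathbf H_\beta)$ holds with $\mu$ as small as we wish. We take $\delta(t)=t^{-q}$.

\begin{corollary}
Assume $(\mathbf H_f)$ and $0<q\le m$. If $q\le1$, a solution of \eqref{first} converges to $x^*$ at the rate $\cO(t^{-q})$ if and only if $y$ does. If $q>1$, the following implications hold, and their exponents are optimal:
\begin{align*}
\|y-x^*\|=\cO(t^{-q})&\ \Longrightarrow\ \|x-x^*\|=\cO\big(t^{-(5q+1)/6}\big)&&\text{for \eqref{first}},\\
\|x-x^*\|=\cO(t^{-q})&\ \Longrightarrow\ \|y-x^*\|=\cO\big(t^{-(2q+1)/3}\big)&&\text{for \eqref{first}},\\
\|y-x^*\|=\cO(t^{-q})&\ \Longrightarrow\ \|x-x^*\|=\cO\big(t^{-(q+1)/2}\big)&&\text{for \eqref{second}}.
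\end{align*}
\end{corollary}

\subsection{Case $\beta(t)=t^me^{\omega t^r}$}

Let $m\ge0$, $\omega>0$ and $0<r\le1$, with $\omega<c$ if $r=1$. Then $\gamma\sim\omega rt^{r-1}$ and $\dot\gamma/\gamma\to0$, so $(\mathbf H_\beta)$ holds. Define the order of convergence of $x$ by
\[
\theta_x=\liminf_{t\to+\infty}\frac{-\ln\|x(t)-x^*\|}{\ln\beta(t)},
\]
and define $\theta_y$ in the same way. If $x^*\ne0$, both orders lie in $[0,1]$. Since $\ln\gamma=o(\ln\beta)$, Theorems \ref{main} and \ref{sharp} with $\delta=\beta^{-\theta}$ give the following result.

\begin{corollary}
Assume $(\mathbf H_f)$ and $x^*\ne0$. Every solution of \eqref{first} satisfies
\[
\tfrac56\,\theta_y\le\theta_x\le\tfrac32\,\theta_y .
\]
For every $\theta\in(0,1]$, the pair $(\theta_x,\theta_y)=(\frac56\theta,\theta)$ occurs in $\R^3$, and the pair $(\theta_x,\theta_y)=(\theta,\frac23\theta)$ occurs in $\R^2$.
\end{corollary}

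For $\beta(t)=e^{\omega t}$, the change of time $s=e^{\omega t}/\omega$ turns \eqref{first} into $x'+\nabla f(x)+\frac{c}{\omega s}x=0$. So the corollary also applies to this flow, which is studied in \cite{ACR,BN}.

\section{Examples for comparison of the convergence rates}

If $\gamma=\cO(\delta)$, all the bounds of Section 2 reduce to $\cO(\delta)$. In every other case the losses do occur.

\begin{theorem}\label{sharp}
Assume $(\mathbf H_\beta)$, $(\mathbf H_\delta)$ and $\liminf_{t\to+\infty}\delta(t)/\gamma(t)=0$. Each of the following situations is realized by a function satisfying $(\mathbf H_f)$, with $x^*\neq0$.
\begin{itemize}
\item[a)] $\cH=\R^3$, $\|y-x^*\|=\cO(\delta)$, and every solution of \eqref{first} satisfies
\[
\limsup_{t\to+\infty}\frac{\|x(t)-x^*\|}{\gamma(t)^{1/6}\delta(t)^{5/6}}>0 .
\]
\item[b)] $\cH=\R^2$, every solution of \eqref{first} satisfies $\|x-x^*\|=\cO(\delta)$, and
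\[
\limsup_{t\to+\infty}\frac{\|y(t)-x^*\|}{\gamma(t)^{1/3}\delta(t)^{2/3}}>0 .
\]
\item[c)] (For $\mu\le\mu_0$.) $\cH=\R^3$, the viscosity curve is a straight segment, $y$ and all solutions of \eqref{first} converge to $x^*$ at the rate $\cO(\delta)$, and some solution of \eqref{second} satisfies
\[
\limsup_{t\to+\infty}\frac{\|x(t)-x^*\|}{\gamma(t)^{1/2}\delta(t)^{1/2}}>0 .
\]
\end{itemize}
\end{theorem}

We write points of $\R^d$ as $(v,z)\in\R^{d-1}\times\R$, and we put $\e=(0,1)$. Choose times $t_n>t_0$, $n\geq1$, such that, with $\delta_n=\delta(t_n)$ and $\gamma_n=\gamma(t_n)$,
\[
t_{n+1}\ge t_n+2,\qquad\delta_{n+1}\le\tfrac12\delta_n,\qquad1\ge\tau_n:=(\delta_n/\gamma_n)^{1/3}\to0 .
\]
These properties pass to subsequences. Let $I_n=[t_n,t_n+1]$. Fix a smooth function $\chi:\R\to[0,1]$, supported in $[0,1]$, with $\chi(\frac12)=1$.

The next lemma says that a fixed convex function $f$ can imitate a time-dependent potential $Q(t,v)$ near $x^*$. The last coordinate serves as a clock.

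\begin{lemma}\label{glue}
Let $B_n$ be compact neighbourhoods of $0$ in $\R^{d-1}$ whose diameters tend to $0$. Let $Q_n(t,v)$ be smooth, convex in $v$, and zero for $t\notin I_n$. Suppose that
\begin{equation}\label{G}
\int_{I_n}\max_{v\in B_n}|\partial_t^2Q_n(t,v)|\,dt\le C\gamma_n\delta_n,\qquad
\delta_n\sup_{\R\times B}|Q_n|\to0\ \text{ for each bounded set }B.
\end{equation}
After passing to a subsequence, set $Q=\sum_nQ_n$. Then there are a function $f$ satisfying $(\mathbf H_f)$ with $x^*=-\e$, and a positive decreasing $\mathcal C^1$ function $Z=\cO(\delta)$, with the following property. Put
\[
\Theta=Z+\frac{\partial_tQ}\gamma-Q,\qquad p=\frac{(\nabla_vQ,1)}\beta,\qquad M(t,v)=(v,\Theta)+p-\e .
\]
If $v=0$, or if $(t,v)\in I_n\times B_n$ for some $n$, then $|\Theta|\le C\delta$, $|\partial_t\Theta|\le2|\dot Z|$ and
\begin{equation}\label{M}
\nabla\psi_{\beta(t)}(M(t,v))=(v+\nabla_vQ,\Theta)+p .
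\end{equation}
\end{lemma}
\begin{proof}
Let $u=1/\beta$ and $u_n=u(t_n+1)$. By \eqref{slow} and \eqref{G}, we may pass to a subsequence such that
\[
B_{n+1}\subset B_n,\qquad u(t_{n+1})\le u_n/2,\qquad|uQ_{n+1}|\le u_n^2/8\ \text{ on }I_{n+1}\times B_1 .
\]
Let $\phi_n(t)=\max_{v\in B_n}|\partial_t(\partial_tQ_n/\gamma-Q_n)|$. By \eqref{G}, $|\partial_tQ_n|\le C\gamma_n\delta_n$ on $I_n\times B_n$. Together with \eqref{G} and $|\dot\gamma|\le\gamma$, this gives $\int\phi_n\le C\delta_n$. Define
\[
Z(t)=u(t)+\int_t^{+\infty}\sum_n\phi_n .
\]
The bounds on $Z$, $\Theta$ and $\partial_t\Theta$ follow, since $\delta_{n+1}\le\delta_n/2$.

We apply Lemma \ref{env} with $P=uQ$ and $s_k=t_k$, and we use its notation; its function $\Theta$ coincides with ours. At active pairs that lemma gives $\nabla f(M)=p$, which is \eqref{M}. So it remains to check that the pairs in the statement are active. The function $\Theta(\cdot,0)$ is decreasing, so every pair $(t,0)$ is active by \eqref{dl}.

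Let $(t,v)\in I_n\times B_n$, $z=\Theta(t,v)$ and $\ell_s=\ell_s(v,z)$. Since $v\in B_m$ for all $m\le n$, the function $\Theta(\cdot,v)$ decreases on $[t_0,t_{n+1}]$. Hence $\ell_s\le\ell_t$ on this interval. Moreover, with $t'=t_n+1$, we have $z\ge\Theta(t',v)=Z(t')$, so $z-Z(s)\ge u_n-u(s)$ for $s\ge t'$. For $s\ge t_{n+1}$ we therefore get
\[
\ell_t-\ell_s\ge\ell_{t'}-\ell_s=\int_{t'}^s(-\dot u)(z-Z)-P(s,v)\ge\tfrac12\big(u_n-u(s)\big)^2-\tfrac18u_n^2\ge0 .\qedhere
\]
\end{proof}

\subsection{A trajectory slower than the curve}

In this example the curve vibrates in one direction, with amplitude $\cO(\delta_n)$ and period of order $\tau_n$. A narrow valley rocks at the same frequency and converts this vibration into a steady drift in a second direction.

\begin{proof}[Proof of Theorem \ref{sharp} a)]
Fix $n$ and write
\[
\tau=\tau_n,\qquad r_n=\frac{\delta_n}{\sqrt\tau}=\gamma_n^{1/6}\delta_n^{5/6},\qquad\chi_n(t)=\chi(t-t_n),\qquad\sigma(t)=\sin\frac{t-t_n}\tau .
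\]
Let $w=(w_1,w_2)$ solve
\[
\dot w_1+w_1=r_n\chi_n\sigma^2,\qquad\dot w_2+w_2=-\frac{\delta_n}\tau\chi_n\sigma,\qquad w(t_n)=0 .
\]
On $I_n$ we have $|w_1|\le r_n$, and an integration by parts gives $|w_2|\le C\delta_n$. The equations then give $|w_1^{(j)}|\le Cr_n\tau^{-j}$ and $|w_2^{(j)}|\le C\delta_n\tau^{-j}$ for $j\le2$. By the Riemann--Lebesgue lemma,
\begin{equation}\label{drift}
\frac{w_1(t_n+1)}{r_n}\longrightarrow\frac12\int_0^1e^{s-1}\chi(s)\,ds>0 .
\end{equation}
Define
\[
k=w_2-\sqrt\tau\,\sigma w_1-\delta_n\sigma,\qquad L(t,v)=v_2-\sqrt\tau\,\sigma(t)v_1-k(t),\qquad Q_n=\frac{\chi_nL^2}{2\tau}.
\]
Since $L(t,(0,k))=0$ and $L(t,w)=\delta_n\sigma$, we have
\begin{equation}\label{fit}
\nabla_vQ_n\big(t,(0,k(t))\big)=0,\qquad\dot w+w+\nabla_vQ_n(t,w)=0 .
\end{equation}
Let $B_n=[-r_n,r_n]\times[-C\delta_n,C\delta_n]$, with $C$ so large that $B_n$ contains $w(t)$ and $(0,k(t))$ for $t\in I_n$. On $I_n\times B_n$ we have $|\partial_t^jL|\le C\delta_n\tau^{-j}$ for $j\le2$. Hence
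\begin{equation}\label{Qb}
|\partial_t^2Q_n|\le\frac{C\delta_n^2}{\tau^3}=C\gamma_n\delta_n,\qquad\|\nabla_vQ_n\|+\|\nabla_v\partial_tQ_n\|\le\frac{C\delta_n}{\tau^2}.
\end{equation}
For $v$ in a bounded set, $\delta_n|Q_n|\le C\delta_n/\tau=C\gamma_n\tau^2\to0$. So Lemma \ref{glue} applies and provides $f$.

\emph{The curve.} Take $v=(0,k(t))$ if $t$ lies in some $I_n$, and $v=0$ otherwise. By \eqref{M} and \eqref{fit}, both $M(t,v)-x^*$ and $\nabla\psi_\beta(M(t,v))$ are $\cO(\delta)$. By \eqref{track}, $\|y-x^*\|=\cO(\delta)$.

\emph{The trajectories.} On $I_n$, put $X(t)=M(t,w(t))$, $\vartheta(t)=\Theta(t,w(t))$ and $\pi(t)=p(t,w(t))$. By \eqref{M} and \eqref{fit},
\[
\dot X+\nabla\psi_\beta(X)=(0,\dot\vartheta+\vartheta)+\dot\pi+\pi .
\]
The vector $\nabla_vQ(t,w(t))=-\dot w-w$ and its derivative are bounded by $C\delta_n/\tau^2=C\gamma_n\tau\le C$. Thus $\|\pi\|+\|\dot\pi\|\le C/\beta\le C\delta_n$. Moreover $|\vartheta|\le C\delta_n$, and by \eqref{Qb}
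\[
|\dot\vartheta|\le2|\dot Z|+\|\nabla_v\Theta\|\,\|\dot w\|\le2|\dot Z|+C\frac{\delta_n}{\gamma_n\tau^2}\cdot\frac{\delta_n}\tau=2|\dot Z|+C\delta_n .
\]
Since $\int_{I_n}|\dot Z|\le Z(t_n)\le C\delta_n$, inequality \eqref{track} gives, for every solution $x$ of \eqref{first},
\[
\|x(t_n+1)-X(t_n+1)\|\le\|x(t_n)-X(t_n)\|+C\delta_n .
\]
Now $X-x^*=(w,0)+\cO(\delta_n)$ and $w(t_n)=0$. Therefore
\[
\|x(t_n)-x^*\|+\|x(t_n+1)-x^*\|\ge w_1(t_n+1)-C\delta_n .
\]
We conclude by \eqref{drift} and \eqref{slow}, because $\delta_n=o(r_n)$.
\end{proof}

\subsection{A trajectory faster than the curve}

Here the curve makes excursions which are too brief for the trajectory to follow.

\begin{proof}[Proof of Theorem \ref{sharp} b)]
Let $d=2$ and
\[
D_n=\frac{\delta_n}{\tau_n}=\gamma_n^{1/3}\delta_n^{2/3},\qquad B_n=[-D_n,D_n],\qquad Q_n(t,v)=-D_n\,\chi\Big(\frac{t-t_n}{\tau_n}\Big)v .
\]
The integral in \eqref{G} is at most $CD_n^2/\tau_n=C\gamma_n\delta_n$, and the second condition is clear. Let $f$ be given by Lemma \ref{glue}, and write $Q(t,v)=-k(t)v$.

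The curve $X(t)=M(t,0)$ satisfies
\[
\dot X+\nabla\psi_\beta(X)=(-k,\dot Z+Z)+\dot p+p,\qquad p=(-k,1)/\beta .
\]
Here $k$ and $\dot k$ are bounded, since $D_n/\tau_n=\gamma_n\tau_n$, and $\int_{I_n}k\le\delta_n$. Hence $X-x^*=\cO(\delta)$ and $\int_{J_t}\|\dot X+\nabla\psi_\beta(X)\|\le C\delta(t)$. By \eqref{track} and Lemma \ref{gron}, every solution of \eqref{first} satisfies $\|x-x^*\|=\cO(\delta)$.

At $t=t_n+\tau_n/2$ we have $k(t)=D_n$, so \eqref{M} gives $\nabla\psi_{\beta(t)}(M(t,D_n))=\cO(\delta_n)$. By \eqref{track}, $\|y(t)-x^*\|\ge D_n-C\delta_n$, and $\delta_n=o(D_n)$.
\end{proof}

\subsection{Comparison with the second-order system}

Here a rotating valley sustains an oscillation around a straight viscosity curve. The mechanism is the classical parametric resonance. Persistent oscillations of the discrete heavy ball method on nonquadratic convex functions are known from \cite{LRP}. Since \eqref{track} is not available for \eqref{second}, we construct an exact solution.

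\begin{proof}[Proof of Theorem \ref{sharp} c)]
\emph{The trajectory.} Recall that $\mu\le\mu_0<\frac12$. Let $K=1/\cosh$, so that $|K'|,|K''|\le K$ and $|K^{(j)}|\le C_jK$ for all $j$. For constants $N,\varepsilon>0$, put
\[
a(t)=\sum_n\delta_nK(t-t_n)+N\int_{t_0}^{+\infty}K(t-s)\frac{\gamma(s)}{\beta(s)}\,ds,\qquad
r(t)=\varepsilon\sum_n\sqrt{\gamma_n\delta_n}\,K(t-t_n),
\]
and $z(t)=\int_t^{+\infty}a$. The functions $a$ and $r$ inherit the derivative bounds of $K$. By \eqref{slow}, the integral in $a(t)$ is comparable to $\gamma(t)/\beta(t)$. We fix $N$ so that $a\ge4\gamma/\beta$. From now on, constants do not depend on $\varepsilon$. We have
\begin{equation}\label{ar}
a=o(\gamma),\qquad a+z=\cO(\delta),\qquad r^2\le C\varepsilon^2\gamma a .
\end{equation}
These estimates follow from \eqref{slow}, combined respectively with $\delta_n/\gamma_n\to0$, with $\delta_{n+1}\le\delta_n/2$, and with the Cauchy--Schwarz inequality.

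Identify $\R^2$ with $\mathbb C$, keeping the real inner product. Let $\Omega=\sqrt{3+\alpha}$, $w=re^{i\Omega t}$ and $x=(w,z)-\e$. This curve solves \eqref{second} exactly when $\nabla f(x)=(\lambda w/\beta,u)$, where
\[
\lambda=\Omega^2-1-\frac{\ddot r+\alpha\dot r}r-i\Omega\Big(\alpha+\frac{2\dot r}r\Big),\qquad u=\frac{1-z-\alpha\dot z-\ddot z}\beta .
\]
We have $\operatorname{Re}\lambda\ge1$, and $\lambda,\dot\lambda,\ddot\lambda$ are bounded and independent of $\varepsilon$. By \eqref{ar}, there is $T$ such that on $[T,+\infty)$
\[
\tfrac12\le\beta u\le2,\qquad\frac{\gamma}{2\beta}\le-\dot u\le\frac{2\gamma}\beta,\qquad|\ddot u|\le\frac{C\gamma}\beta,\qquad\beta\ge2|\lambda|^2 .
\]

\emph{The function.} For $t\geq T$, define
\[
P(t,v)=\frac{\langle\lambda e^{i\Omega t},v\rangle^2}{2(\beta\operatorname{Re}\lambda-|\lambda|^2)},\qquad
V=\Big(1-\frac\lambda\beta\Big)w,\qquad
Z=z-u+\frac{(\partial_tP)(t,V)}{\dot u}.
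\]
A direct computation gives $\nabla_vP(t,V)=\lambda w/\beta$. The coefficients of the quadratic form $P(t,\cdot)$ and their first two derivatives are $\cO(1/\beta)$, and $|V|+|\dot V|\le Cr$. So the last term of $Z$ and its derivative are bounded by $Cr^2/\gamma\le C\varepsilon^2a$. Since $\dot z-\dot u\le-a/2$, we get $\dot Z\le-a/4$ for small $\varepsilon$. Also $Z=\cO(\delta)$.

We use the notation of Lemma \ref{env}. The pairs $(t,0)$ are active, because $\Theta(\cdot,0)=Z$. Let us show that $(t,v)$ is active for $v=V(t)$, if $\varepsilon$ is small. For $|s-t|\le1$,
\[
\partial_s\Theta(s,v)\le-\frac{a(s)}4+\frac{Cr(t)^2}{\gamma(s)}\le0,
\]
so $\ell_s\le\ell_t$ at the point $(v,\Theta(t,v))$, by \eqref{dl}. For $|s-t|\ge1$ we write, at the same point,
\[
\ell_t-\ell_s=\int_t^s\dot u(\sigma)\big(Z(\sigma)-Z(t)\big)\,d\sigma+P(t,v)-P(s,v)+\frac{\partial_tP(t,v)}{\dot u(t)}\big(u(s)-u(t)\big).
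\]
Let $\Delta=|u(s)-u(t)|$. The first term is the integral of $|\dot u|\,|Z-Z(t)|$ over the interval with endpoints $t$ and $s$. On the part where $|\sigma-t|\ge\frac12$, we have $|Z(\sigma)-Z(t)|\ge a(t)/C$. This part carries a fixed fraction of $\Delta$, because $|\dot u|$ varies by a bounded factor on unit intervals. So the first term is at least $a(t)\Delta/C$.

We also have $\Delta\ge\gamma(t)u(t)/C$, whence $u(t)+u(s)\le2u(t)+\Delta\le C\Delta/\gamma(t)$. The other three terms are therefore bounded by $Cr(t)^2\Delta/\gamma(t)\le C\varepsilon^2a(t)\Delta$. Thus $\ell_s\le\ell_t$ for small $\varepsilon$.

\emph{Conclusion.} Let $f$ be given by Lemma \ref{env}. Since $\Theta(t,V)=z-u$, we get $\nabla f(x)=(\lambda w/\beta,u)$. So $x$ solves \eqref{second} on $[T,+\infty)$, and it extends to a solution on $[t_0,+\infty)$ because $\nabla f$ is Lipschitz. For large $n$,
\[
\|x(t_n)-x^*\|\ge r(t_n)\ge\varepsilon\sqrt{\gamma_n\delta_n}.
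\]
The point $Y=(Z+u-1)\e$ satisfies $\nabla\psi_\beta(Y)=(Z+u+\beta u-1)\e=\cO(\delta)$. By \eqref{track}, $\|y-x^*\|=\cO(\delta)$. As $f$ is even in $v$, the curve $y$ lies on the axis $\R\e$. It does not vanish, and its norm is nondecreasing by Lemma \ref{curve} ii). Hence it moves monotonically towards $x^*$, and Proposition \ref{noloss} i) gives the rate $\cO(\delta)$ for \eqref{first}.
\end{proof}

\section{Discussion and Conclusion}

The trajectories of \eqref{first} and the viscosity curve share every admissible rate which is no faster than $\dot\beta/\beta$. Beyond this threshold, the exponents $5/6$ and $2/3$ describe exactly how much they can differ in the worst case. For the inertial system the exponent $5/6$ drops to $1/2$. This gives a precise sense in which the first-order system is the better one. The comparison is made for equal $\beta$, as in \cite{BCR}, and it says nothing about the cost of discretizing the two systems. Proposition \ref{noloss} shows that the loss in \eqref{A} needs at least three dimensions, and that it is avoided by increasing $\beta$ in steps.

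The functions of Section 4 have Lipschitz gradients, but we do not claim any higher smoothness. It remains to determine the optimal exponents for smoother objectives, for monotone operators which are not gradients, and for inertial systems with Hessian-driven damping.

\appendix
\section{Auxiliary lemmas}

\begin{lemma}\label{gron}
Let $0\le\lambda<\nu$, and let $\rho>0$ satisfy $\rho(s)\le e^{\lambda(t-s)}\rho(t)$ for $t_0\le s\le t$. Let $E$ be locally absolutely continuous with $\dot E+\nu E\le g$ almost everywhere, where $g\ge0$ and $\int_{J_t}g\le C_0\rho(t)$ for all $t\geq t_0$. Then
\[
E(t)\le e^{-\nu(t-t_0)}E(t_0)+\frac{C_0\,\rho(t)}{1-e^{\lambda-\nu}} .
\]
\end{lemma}
\begin{proof}
Integrate the inequality, and split $\int_{t_0}^te^{-\nu(t-s)}g(s)\,ds$ over the intervals $J_{t-j}$, for integers $0\le j\le t-t_0$. The $j$th piece is at most $C_0e^{(\lambda-\nu)j}\rho(t)$.
\end{proof}

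The last lemma combines two standard tools, a partial Legendre transform and the Moreau envelope. The oscillating viscosity curves of \cite{Tor,BP} are obtained in a different way, by prescribing sublevel sets.

\begin{lemma}\label{env}
Let $u,Z\in\mathcal C^1([T,+\infty))$ tend to $0$ at infinity, with $\dot u<0$. Let $P(s,v)$ be of class $\mathcal C^1$ on $[T,+\infty)\times\R^{d-1}$ and convex in $v$, with $P(s,v)\to0$ as $s\to+\infty$ for each $v$. Set
\[
\ell_s(v,z)=P(s,v)+u(s)z+\int_s^{+\infty}\dot uZ,\qquad\Theta(s,v)=Z(s)-\frac{\partial_sP(s,v)}{\dot u(s)},
\]
so that
\begin{equation}\label{dl}
\partial_s\ell_s(v,z)=\dot u(s)\big(z-\Theta(s,v)\big).
\end{equation}
Call $(t,v)$ \emph{active} if $s\mapsto\ell_s(v,\Theta(t,v))$ attains its maximum at $s=t$. Suppose that there are active pairs $(s_k,0)$, with $s_k\to+\infty$, at which $\partial_sP$ and $\nabla_vP$ vanish. Then there is a function $f$ on $\R^d$ satisfying $(\mathbf H_f)$, with $x^*=-\e$, such that for every active pair
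\[
\nabla f\big((v,\Theta(t,v))+p-\e\big)=p,\qquad\text{where }p=(\nabla_vP(t,v),u(t)).
\]
If $P$ is even in $v$, then so is $f$.
\end{lemma}
\begin{proof}
At each point, $s\mapsto\ell_s$ is continuous and tends to $0$. Hence $G=\sup_{s\geq T}\ell_s$ is a finite convex function. Define
\[
f(x)=\min_{\zeta\in\R^d}\Big\{G(\zeta)+\tfrac12\|x+\e-\zeta\|^2\Big\}.
\]
This function is convex with a $1$-Lipschitz gradient, and it inherits evenness in $v$. Moreover, $p\in\partial G(\zeta)$ implies $\nabla f(\zeta+p-\e)=p$. For an active pair, the convex minorant $\ell_t$ touches $G$ at $\zeta=(v,\Theta(t,v))$, so $p=\nabla\ell_t(\zeta)\in\partial G(\zeta)$. This proves the gradient formula.

In particular, the points $X_k=(Z(s_k)+u(s_k)-1)\e$ tend to $-\e$ and satisfy $\nabla f(X_k)=u(s_k)\e\to0$. So $-\e\in S$. For any $x\in S$, monotonicity of $\nabla f$ and $u>0$ give $\langle\e,X_k-x\rangle\ge0$. In the limit, $\langle\e,x\rangle\le-1$, and therefore $x^*=-\e$.
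\end{proof}

\begin{thebibliography}{99}
\bibitem{AEHS} V. Albani, P. Elbau, M. V. de Hoop, O. Scherzer, Optimal convergence rates results for linear inverse problems in Hilbert spaces, arXiv:1511.02950.
\bibitem{ABCR} H. Attouch, A. Balhag, Z. Chbani, H. Riahi, Damped inertial dynamics with vanishing Tikhonov regularization: strong asymptotic convergence towards the minimum norm solution, J. Differential Equations 311 (2022); arXiv:2108.00203.
\bibitem{ACR} H. Attouch, Z. Chbani, H. Riahi, Accelerated gradient methods with strong convergence to the minimum norm minimizer: a dynamic approach combining time scaling, averaging, and Tikhonov regularization, arXiv:2211.10140.
\bibitem{AC} H. Attouch, R. Cominetti, A dynamical approach to convex minimization coupling approximation with the steepest descent method, J. Differential Equations 128 (1996), 519--540.
\bibitem{BCR1} A. C. Bagy, Z. Chbani, H. Riahi, The heavy ball method regularized by Tikhonov term. Simultaneous convergence of values and trajectories, Evol. Equ. Control Theory 12 (2023).
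\bibitem{BCR} A. C. Bagy, Z. Chbani, H. Riahi, Strong convergence towards the minimum norm solution via temporal scaling and Tikhonov approximation of a first-order dynamical system, arXiv:2404.00038.
\bibitem{BP} J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, Math. Program. 195 (2022); arXiv:2001.07999.
\bibitem{BDES} R. I. Bo\c t, G. Dong, P. Elbau, O. Scherzer, Convergence rates of first and higher order dynamics for solving linear ill-posed problems, arXiv:1812.09343.
\bibitem{BN} R. I. Bo\c t, D.-K. Nguyen, Tikhonov regularization of monotone operator flows not only ensures strong convergence of the trajectories but also speeds up the vanishing of the residuals, arXiv:2406.00852.
\bibitem{CPS} R. Cominetti, J. Peypouquet, S. Sorin, Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization, J. Differential Equations 245 (2008), 3753--3763.
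\bibitem{KWD} S. Kassing, S. Weissmann, L. D\"oring, Controlling the flow: stability and convergence for stochastic gradient descent with decaying regularization, arXiv:2505.11434.
\bibitem{LRP} L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016), 57--95.
\bibitem{MFA} R. Maulen-Soto, J. Fadili, H. Attouch, Tikhonov regularization for stochastic non-smooth convex optimization in Hilbert spaces, preprint, 2024.
\bibitem{Tor} D. Torralba, Convergence \'epigraphique et changements d'\'echelle en analyse variationnelle et optimisation, PhD thesis, Universit\'e Montpellier II, 1996.
\end{thebibliography}

\end{document}
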